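# Boosting Agreement: Co-training with a Fixed Number of Labels Is Equivalent to Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta, Littman and McAllester showed that when two views are independent given the label, agreement on unlabeled data can certify accuracy. We characterize when accurate agreeing rules can be found efficiently. Fix the number $k$ of labels, and consider any family of such distributions that is closed under filtering the views and in which each view determines the label. The label can be learned from unlabeled data in polynomial time, up to renaming, if and only if a polynomial-time test can tell true pairs from shuffled pairs, with inverse-polynomial advantage, whenever the label is not nearly constant. When the views do not determine the label, a corresponding equivalence holds for learning their density ratio. The proof is a boosting algorithm that never sees a label. Given weak rules of covariance $\gamma$, it uses partial rules of coverage roughly $\gamma^{k-1}$, and this exponent is optimal among boosters that work by filtering. As an application, decision lists with a fixed number of labels can be co-trained in polynomial time without seed rules.

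## 1 Introduction

In co-training each instance comes with two views $x_1$ and $x_2$, such as a phrase and its context, and a hidden label $y$. The learner looks for one rule on each view so that the two rules agree on unlabeled data. Dasgupta, Littman and McAllester (2001) justified this objective. If the views are independent given $y$, then rules that use all $k$ labels and rarely disagree must predict $y$, up to a permutation. Their theorem lets a learner recognize success, but it does not say how to achieve it. They proposed a greedy search over decision lists, started from hand-made seed rules, and gave no guarantee for it. Collins and Singer (1999) had proposed to boost agreement, also without a guarantee of accuracy. Here we ask exactly when the search can be done in polynomial time.

Earlier algorithmic results give sufficient conditions. Blum and Mitchell (1998) need a weak predictor of a binary label and a noise-tolerant learner. Balcan, Blum and Yang (2004) weaken independence, but need a confident initial rule and a learner that works from positive data. Balcan and Blum (2010) learn binary linear separators from one labeled example by guessing the weak predictor. Blum and Mansour (2017) treat weakly dependent views for centered data with a margin. Moment methods handle many labels when known features satisfy a rank condition (Anandkumar, Hsu and Kakade, 2012). Analyses of contrastive learning assume that the task of telling true pairs from shuffled pairs has been solved almost optimally (Tosh, Krishnamurthy and Hsu, 2021).

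There is also an obvious necessary condition. Anyone who can find agreeing rules can notice that the views are dependent. We show that for fixed $k$, on families of conditionally independent distributions closed under filtering, this condition is sufficient. The test may be any polynomial-time algorithm. It may output a single bit, and it may succeed only slightly more often than chance. We assume no labels, seeds, supervised learner or rank condition. This is an unsupervised counterpart of the equivalence between weak and strong learning (Schapire, 1990), and of that between learning and refutation (Vadhan, 2017; Kothari and Livni, 2018).

The main step is a booster that builds a branching program by splitting and merging cells. This architecture is due to Mansour and McAllester (2002). Kalai (2004) used it for correlation boosting, and Kalai and Servedio (2005) used it for noisy labels. Its goal resembles multicalibration (Hébert-Johnson et al., 2018). These methods all rely on observed labels or responses. We must decide which cells to merge using only the rules found so far on the other view. With three or more labels, those rules may be blind to some distinctions between labels, so a merge can destroy real information. We show that progress is made anyway, by running an elliptical potential argument backwards in time. Modi et al. (2021) earlier combined such a potential with a growing list of test functions, for representation learning with optimization oracles.

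## 2 The Main Result

A *source* is a distribution $P$ over triples $\langle x_1,y,x_2\rangle$ with $x_1\in\mathcal X_1$, $x_2\in\mathcal X_2$ and $y\in\{1,\ldots,k\}$, where $k\ge2$. Algorithms see only i.i.d. pairs $\langle x_1,x_2\rangle$. We call $P$ a *co-training source* if the views are independent given $y$. We call it *realizable* if $y$ is a function of $x_1$ and also a function of $x_2$. The error of a pair of $k$-valued rules is

$$\mathrm{err}(H_1,H_2)=\min_\sigma\ \max_{j=1,2}\ P\big(H_j(x_j)\ne\sigma(y)\big),$$

where $\sigma$ ranges over permutations of the labels.

A *shuffled pair* takes its two views from two independent examples. Its law is the product $\mu=P_1\times P_2$ of the marginals. Let $\mathrm{dep}(P)$ be the total variation distance between a true pair and a shuffled pair. In a co-training source with label probabilities $\pi_i$, a true pair has density

$$K(x_1,x_2)=\sum_{i:\,\pi_i>0} \frac{P(y=i\mid x_1)\,P(y=i\mid x_2)}{\pi_i}$$

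with respect to $\mu$. Thus $\mathrm{dep}(P)=\frac12\|K-1\|_1$, with the norm taken in $L^1(\mu)$. In the realizable case $K$ equals $1/\pi_i$ when both views have label $i$, and is zero when their labels differ. In that case

$$\mathrm{dep}(P)=1-\sum_i\pi_i^2,\qquad 1-\max_i\pi_i\ \le\ \mathrm{dep}(P)\ \le\ 2\big(1-\max_i\pi_i\big).\tag{1}$$

A *filter* is a pair of functions $a:\mathcal X_1\to[0,1]$ and $b:\mathcal X_2\to[0,1]$. It keeps an example with probability $a(x_1)b(x_2)$, so it describes the abstentions of two randomized partial rules. Its *coverage* is $E[ab]$, which we assume positive. The *filtered source* is the law of a kept example. We write $P|A$ for the special case of conditioning on $x_1\in A$.

Filtering preserves conditional independence and the target functions. So for any two hypothesis classes, the family of all co-training sources realized by those classes is closed under filtering.

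A *tester* reads $m$ pairs and outputs $\pm1$. Its *advantage* on $P$ is the absolute difference between its expected output on $m$ true pairs and on $m$ independent shuffled pairs.

An *$(\epsilon,\gamma)$-weak learner* for a family of sources reads unlabeled examples and returns rules $f:\mathcal X_1\to[-1,1]$ and $g:\mathcal X_2\to[-1,1]$. For each $Q$ in the family with $\mathrm{dep}(Q)\ge\epsilon$, it must satisfy

$$E\,|\mathrm{Cov}_Q(f,g)|\ge\gamma,$$

where the expectation is over its sample and coins. On other inputs it may return any rules within its time bound. We may assume the rules are $\pm1$-valued, because thresholding them at independent uniform points of $[-1,1]$ preserves their covariance in expectation.

In the next theorem the views are $n$-bit strings and rules are circuits. *Efficient* means randomized time $\mathrm{poly}(n,1/\epsilon)$, using unlabeled data only.

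**Theorem 1** *Fix $k$, and let $\mathcal P$ be a family of co-training sources that is closed under filtering. The following are equivalent.*

*(a) An efficient tester has advantage at least $1/\mathrm{poly}(n,1/\epsilon)$ on every $P\in\mathcal P$ with $\mathrm{dep}(P)\ge\epsilon$.*

*(b) There is an efficient $(\epsilon,\gamma)$-weak learner for $\mathcal P$ with $\gamma\ge1/\mathrm{poly}(n,1/\epsilon)$.*

*(c) An efficient algorithm outputs, for every $P\in\mathcal P$, a function $\widehat K$ with $E\|\widehat K-K\|_1\le\epsilon$.*

*If the sources in $\mathcal P$ are realizable, these are also equivalent to the following.*

*(d) An efficient algorithm outputs, for every $P\in\mathcal P$, rules with $E\,\mathrm{err}(H_1,H_2)\le\epsilon$.*

In this setting, then, co-training can be hard only if dependent views can be made to look independent. Part (c) covers noisy labels, where $y$ need not be identifiable. It says that any slight success at the contrastive task can be raised to nearly optimal success.

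The theorem rests on the following boosting result. This result does not need realizability, and it tolerates a small amount of conditional mutual information, measured in nats.

**Theorem 2** *Let $0<\eta,\gamma\le1$. Let $T$ be the least positive integer with $T\ge4000\,k\ln(1+T)/(\eta\gamma)^2$, and let*

$$W=\big\lceil(9\sqrt T)^{k-1}\ln 4T\big\rceil.$$

*Let $P$ be any source with $I(x_1;x_2\mid y)\le1/T$. Given an $(\epsilon,\gamma)$-weak learner for the sources $P|A$, one can compute from unlabeled data a partition $\Pi$ of $\mathcal X_1$ such that*

$$E\Big[\sum_{A\in\Pi:\ \mathrm{dep}(P|A)\ge\epsilon}P(A)\Big]\le\eta.$$

*The partition is given by a branching program over weak rules, of depth at most $T$ and width at most $W$. The time and sample size are polynomial in $T$, $W$ and the running time of the weak learner. Except with probability $\eta$, the weak learner is called only on sets of coverage at least $\eta/(8W)$.*

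In words, once the cell containing $x_1$ is known, the rest of $x_1$ says little about $x_2$. For a realizable co-training source, (1) shows that the cell then nearly determines $y$.

## 3 The Analysis

We first turn a tester into a weak learner. The usual hybrid argument gives a test that looks at both views of one pair. The finite number of labels then lets us separate that test into one rule for each view.

**Lemma 3** *Suppose a tester reads $m$ pairs and has advantage $\beta$ on a co-training source $Q$. From $2m$ examples one can construct rules $f,g$, each evaluated by one run of the tester, with $E|\mathrm{Cov}_Q(f,g)|\ge(\beta/(mk))^4$.*

*Proof.* Choose a position $j\le m$ uniformly. Fill the earlier positions with true pairs and the later ones with shuffled pairs, and fix the tester's coins. Let $D(x_1,x_2)$ be the output when $\langle x_1,x_2\rangle$ is put in position $j$. Write $\Delta=E_QD-E_\mu D$. Averaging over $j$ gives a telescoping sum, so $|E\Delta|=\beta/m$.

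Draw one more shuffled pair $\langle x_1',x_2'\rangle$ and return

$$f(x_1)=D(x_1,x_2'),\qquad g(x_2)=D(x_1',x_2).$$

Fix $D$, and regard $D$ and $L=K-1$ as kernels of operators from $L^2(Q_2)$ to $L^2(Q_1)$. We have $L\psi=E[\psi\mid x_1]-E\psi$, so $L$ has norm at most one. It has rank at most $k$, because $L\psi$ depends only on the numbers $E[\psi\mid y=i]$.

Now $\mathrm{tr}(L^*D)=\Delta$, so $L^*D$ has an eigenvalue of modulus at least $|\Delta|/k$. Therefore

$$(\Delta/k)^2\le\|(L^*D)^2\|\le\|DL^*D\|\le\|DL^*D\|_{HS},$$

where the last norm is the Hilbert–Schmidt norm. The kernel of $DL^*D$ at $(x_1',x_2')$ is $E_\mu[(K-1)fg]=\mathrm{Cov}_Q(f,g)$. This covariance has modulus at most one. Its mean modulus is therefore at least its mean square, which is at least $(\Delta/k)^4$. Averaging over $D$ and applying Jensen's inequality completes the proof. ∎

We now give the booster. It keeps a partition $\Pi_t$ of $\mathcal X_1$ into at most $W$ cells, and a list $G$ of rules on the second view. Initially $\Pi_1=\{\mathcal X_1\}$, with estimated mass one, and $G$ is empty. For $t=1,\ldots,T$ it does the following.

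1. For each $A\in\Pi_t$ of estimated mass at least $\eta/(4W)$, run the weak learner on fresh examples from $P|A$ to get $f_A,g_A$. For the other cells set $f_A=g_A=1$. Add every $g_A$ to $G$.

2. Split each $A$ according to $f_A$, giving a partition $\Pi_t'$.

3. From a fresh sample compute the empirical mass $\widehat P(C)$ of each $C\in\Pi_t'$, and its *profile* $\widehat r_C=(\widehat E[g\mid C])_{g\in G}$. A cell with no sample points has profile zero.

4. Choose a set $Z$ of cells as centers by $W$ greedy additions, each minimizing
$$\widehat{\mathrm{cost}}(Z)=\sum_C\widehat P(C)\min_{C'\in Z}\|\widehat r_C-\widehat r_{C'}\|_\infty^2.$$
Merge the cells that have the same nearest center, adding their estimated masses. This gives $\Pi_{t+1}$.

The output is $\Pi_t$ for a uniformly random $t\le T$.

Put $\theta=1/(8TW^2)$ and $\xi=\eta\gamma/8$. Call a run *accurate* if, in every execution of step 3, the empirical values of all $P(C)$ and $E[1_Cg]$ are within $\theta$ of the truth. By Hoeffding's inequality, $O(\theta^{-2}\ln(TW/\xi))$ examples per round make a run accurate with probability at least $1-\xi$.

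The analysis uses quantities that the algorithm cannot observe. We ignore cells and labels of probability zero. Define

$$p_A=\big(P(y=i\mid A)\big)_i,\qquad v_g=\big(E[g\mid y=i]\big)_i,\qquad V(\Pi,g)=\sum_{A\in\Pi}P(A)(p_A\cdot v_g)^2.$$

Note that $0\le V\le1$.

Let $P^\circ(x_1,y,x_2)=P(x_1,y)P(x_2\mid y)$. Under this co-training source the mean of $g$ on $A$ is $p_A\cdot v_g$. Let $d_A$ be the total variation distance between $P|A$ and $P^\circ|A$. The relative entropy of $P$ from $P^\circ$ is $I(x_1;x_2\mid y)$. So the chain rule and Pinsker's inequality give, for any partition of $\mathcal X_1$,

$$\sum_AP(A)\,d_A^2\le\frac1{2T}.\tag{2}$$

The next lemma says that merging loses little in the directions that have already been seen.

**Lemma 4** *In an accurate run, every $g$ added to $G$ in or before round $t$ satisfies $V(\Pi_{t+1},g)\ge V(\Pi_t',g)-105/T$.*

*Proof.* Let $s_C$ be the largest error of a coordinate of $\widehat r_C$ as an estimate of $E[g\mid C]$. Accuracy gives $P(C)s_C\le2\theta$. Since $s_C\le2$ and there are at most $2W$ cells, $\sum_CP(C)s_C^2\le8W\theta\le1/T$.

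Let $r_C=(p_C\cdot v_g)_{g\in G}$ and $e_C=\|\widehat r_C-r_C\|_\infty$. Then $e_C\le s_C+2d_C$, and (2) gives

$$\Big(\sum_CP(C)e_C^2\Big)^{1/2}\le\frac3{\sqrt T}.\tag{3}$$

We first exhibit a good set of centers. The probability simplex has dimension $k-1$ and $\ell_1$-diameter two. By the usual volume bound it can be cut into at most $(1+8\sqrt T)^{k-1}\le N$ pieces of diameter at most $1/\sqrt T$, where $N=(9\sqrt T)^{k-1}$. Among the cells whose vectors $p_C$ lie in a given piece, choose one with least $e_C$. Call the set of chosen cells $Z^*$.

Every profile $\widehat r_C$ is within $2e_C+1/\sqrt T$ of a chosen profile. Define $\mathrm{cost}$ like $\widehat{\mathrm{cost}}$, but with the true masses. Then (3) gives $\mathrm{cost}(Z^*)\le49/T$. The two costs always differ by at most $8W\theta\le1/T$.

Next we apply the standard greedy analysis (Nemhauser, Wolsey and Fisher, 1978). Give the empty set cost $4$, the largest possible squared distance. The gain from adding all of $Z^*$ to a set is at most the sum of the gains from adding its members singly. So each greedy step multiplies any excess over $\widehat{\mathrm{cost}}(Z^*)$ by at most $1-1/N$. After $W$ steps the excess is at most $4e^{-W/N}\le1/T$. Hence $\mathrm{cost}(Z)\le52/T$.

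Finally, $V(\Pi_t',g)-V(\Pi_{t+1},g)$ is the mean squared deviation of $p_C\cdot v_g$ from its average over the merged cell. Replacing that average by coordinate $g$ of the center's profile can only increase the deviation. By (3) the result is at most $(3+\sqrt{52})^2/T\le105/T$. ∎

Define the average covariance obtained in round $t$ by

$$\alpha_t=\sum_{A\in\Pi_t}P(A)\,\big|\mathrm{Cov}_{P|A}(f_A,g_A)\big|.$$

Whatever rules the weak learner chooses, this cannot stay large.

**Lemma 5** *In an accurate run, $\sum_{t=1}^T\alpha_t^2\le230\,k\ln(1+T)$.*

*Proof.* Suppose $f_A$ splits $A$ into $A^+$ and $A^-$, and let $q=P(A^+\mid A)$. Put

$$u_A=2q(1-q)(p_{A^+}-p_{A^-}),\qquad U_t=\sum_{A\in\Pi_t}P(A)\,u_Au_A^\top,$$

with $u_A=0$ for a trivial split. Then $\mathrm{tr}\,U_t\le1$, and $\mathrm{Cov}_{P^\circ|A}(f_A,g)=u_A\cdot v_g$ for every $g$. Splitting $A$ raises $V(\cdot,g)$ by

$$P(A)\,q(1-q)\big((p_{A^+}-p_{A^-})\cdot v_g\big)^2\ \ge\ P(A)(u_A\cdot v_g)^2.$$

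So the splits of round $t$ raise it by at least $v_g^\top U_tv_g$.

Suppose $g$ enters $G$ in round $s$. By Lemma 4, the merges from then on lower $V(\cdot,g)$ by at most $105$ in total. Since $V$ stays in $[0,1]$, we get $\sum_{t\ge s}v_g^\top U_tv_g\le106$. Define

$$M_s=\frac1kI+\sum_{t=s}^TU_t,\qquad M_{T+1}=\frac1kI.$$

Because $\|v_g\|_2^2\le k$, every $g$ returned in round $s$ has $v_g^\top M_sv_g\le107$.

Let $\alpha_s^\circ=\sum_{A\in\Pi_s}P(A)|u_A\cdot v_{g_A}|$. The Cauchy–Schwarz inequality gives

$$(\alpha_s^\circ)^2\le107\sum_{A\in\Pi_s}P(A)\,u_A^\top M_s^{-1}u_A=107\,\mathrm{tr}\big(I-M_s^{-1}M_{s+1}\big)\le107\ln\frac{\det M_s}{\det M_{s+1}}.$$

The last step applies $1-x\le-\ln x$ to the eigenvalues of $M_s^{-1}M_{s+1}$, which are positive. The logarithms sum to $\ln\det(kM_1)$. By the inequality of arithmetic and geometric means, this is at most $k\ln\mathrm{tr}\,M_1\le k\ln(1+T)$.

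It remains to pass from $P^\circ$ to $P$. The rule $f_A$ has the same mean on $A$ under both, so the two covariances differ by at most $4d_A$. By (2), $\alpha_s^2\le2(\alpha_s^\circ)^2+16/T$. The sum is at most $214k\ln(1+T)+16$, which implies the claim. ∎

*Proof of Theorem 2.* First let rejection sampling from $P|A$ run without a time limit. Let $\beta_t$ be the total mass of the cells in $\Pi_t$ that have dependence at least $\epsilon$ and are given to the weak learner. Conditioning on the earlier rounds gives $E\alpha_t\ge\gamma E\beta_t$. For a uniformly random $t$, Lemma 5 therefore implies

$$E\beta_t\le\frac1\gamma\left(\sqrt{\frac{230k\ln(1+T)}T}+\xi\right)\le\frac{3\eta}8.$$

In an accurate run the estimated mass of a merged cell is off by at most $2W\theta\le\eta/(8W)$. So the skipped cells of a round have total mass at most $3\eta/8$, and every call has coverage at least $\eta/(8W)$.

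If the weak learner reads $m$ examples, we can now cap each call at $O((mW/\eta)\ln(TW/\xi))$ draws, and output $\Pi_1$ if a cap is reached. The probability that the run is accurate and reaches a cap is at most $\xi$. The expectation in the theorem is thus at most $3\eta/8+3\eta/8+2\xi\le\eta$. ∎

Next we convert partitions into predictions. The constants hidden in the following lemma are absolute.

**Lemma 6** *Let $P$ be a co-training source. Given an $(\epsilon,\gamma)$-weak learner for its filtered sources, one can compute $\widehat K$ with $E\|\widehat K-K\|_1=O(\epsilon)$. If $P$ is realizable, one can also compute rules with $E\,\mathrm{err}(H_1,H_2)=O(\sqrt{k\epsilon})$. The time is polynomial in $(k/(\epsilon\gamma))^k$ and the running time of the weak learner.*

*Proof.* Apply Theorem 2 with $\eta=\epsilon$ to each view, and let $h_1(x_1)$ and $h_2(x_2)$ name the resulting cells. By the definition of total variation,

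$$\big\|K-E_\mu[K\mid h_1,x_2]\big\|_1=2\sum_AP(A)\,\mathrm{dep}(P|A).$$

This has expectation at most $4\epsilon$, and likewise for the second view. Under the product measure $\mu$, the two averaging operations are commuting contractions of $L^1$. Hence $\overline K=E_\mu[K\mid h_1,h_2]$ satisfies $E\|K-\overline K\|_1\le8\epsilon$.

On a pair of cells, $\overline K$ equals $P(A,B)/(P(A)P(B))$. Let $\widehat K$ be the empirical version of this table, set to zero when either cell has empirical mass below $\epsilon/W$. With $\mathrm{poly}(W/\epsilon)$ examples, the following holds except with probability $\epsilon^2/W$: the discarded cells have total mass $O(\epsilon)$, and all other entries are correct to within $\epsilon$. Since $\widehat K\le W/\epsilon$ always, the first claim follows.

In the realizable case $K\ge1$ when the labels of the two views match, and $K=0$ otherwise. So the test $\widehat K\ge1/2$ decides whether a shuffled pair has matching labels, with error at most $2\|\widehat K-K\|_1$.

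Draw $N=\lceil\sqrt{k/\epsilon}\rceil$ fresh examples $\langle x_1^j,x_2^j\rangle$. Let $H_1(x_1)$ be the least $j$ with $\widehat K(x_1,x_2^j)\ge1/2$, or $\bot$ if there is none. Define $H_2(x_2)$ in the same way from $\widehat K(x_1^j,x_2)$. Let $j(y)$ index the first of these examples that has label $y$. Averaged over the draw, the probability that $j(y)$ is undefined is $\sum_i\pi_i(1-\pi_i)^N\le k/N$. By the union bound, each rule outputs $j(y)$ except with expected probability

$$2N\,E\|\widehat K-K\|_1+k/N=O(\sqrt{k\epsilon}).$$

To get $k$-valued rules, estimate the distribution of $H_1$ to expected $\ell_1$-error $\epsilon$ and keep its $k$ most frequent values. Rename them $1,\ldots,k$ in both rules, and send other values to $1$. The map $j(y)$ is injective and takes at most $k$ values. So the discarded values have expected mass $O(\sqrt{k\epsilon})$ under $H_1$, and on the kept values the renamed map extends to a permutation. ∎

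The partitions also preserve whatever agreement any rules could achieve. Replace each view by an independent draw from its own cell. The resulting pair has density $\overline K$. So every pair of partial rules can be simulated by randomized rules on the cells, changing their joint distribution by at most $\frac12\|K-\overline K\|_1$ in total variation.

*Proof of Theorem 1.* Lemma 3 shows that (a) implies (b). Lemma 6, with $\epsilon$ rescaled, shows that (b) implies (c), and also (d) in the realizable case.

For the converses, we build from the first $m$ input pairs a function $D$ with values $\pm1$. We then take two further input pairs $\langle x_1,x_2\rangle$ and $\langle x_1',x_2'\rangle$, and output $D(x_1,x_2)$ or $-D(x_1,x_2')$ according to a fair coin. On shuffled input the mean output is zero. On true input it is $\frac12E[E_PD-E_\mu D]$.

Given (c), learn $\widehat K$ to accuracy $\epsilon/2$ and let $D=\mathrm{sign}(\widehat K-1)$. Since $(K-1)D\ge|K-1|-2|\widehat K-K|$, the advantage is at least $\mathrm{dep}(P)-\epsilon/2$.

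Given (d), learn to accuracy $\epsilon/8$ and let $D=1$ exactly when $H_1=H_2$. By (1), the advantage is at least $\mathrm{dep}(P)-4E\,\mathrm{err}(H_1,H_2)$. In both cases it is at least $\epsilon/2$ when $\mathrm{dep}(P)\ge\epsilon$. ∎

## 4 Boosting from a Fixed Level of Dependence

Theorem 1 reaches smaller error by asking the tester to detect fainter dependence. When no label is rare, one fixed tester is enough. The views take turns, and each uses a partial rule to magnify the other's remaining mistakes. We state the result for weak learners. By Lemma 3 it applies to testers as well.

**Theorem 7** *There is an absolute constant $c>0$ with the following property. Let $P$ be a realizable co-training source in which every label has probability at least $\lambda$. Suppose we are given $\lambda$ and a $(c\lambda^2/k,\gamma)$-weak learner for the filtered sources of $P$. Then for every $\epsilon\le\lambda/10$, one can find rules with $\mathrm{err}(H_1,H_2)\le\epsilon$, with probability at least $3/4$. The algorithm uses only unlabeled data, and its time is polynomial in $(k/(\epsilon\gamma))^k$ and the running time of the weak learner.*

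*Proof.* For small $c$, Lemma 6 and Markov's inequality give rules of error at most $\lambda/10$ with probability at least $7/8$. Rename the labels so that the permutation is the identity. It suffices to show how a rule $H_2$ of error at most $\kappa\le\lambda/10$ yields a rule $H_1$ of error at most $\kappa/2$. We then alternate the views for $J=O(\log(1/\epsilon))$ phases.

Consider $Q=P|A$ with $\mathrm{dep}(Q)\ge\kappa/40$. Given any label, $H_2$ errs with probability at most $\kappa/\lambda\le1/10$. By conditional independence this also holds under $Q$. By (1), the second most likely label $j$ under $Q$ has probability $q\in[\kappa/(80k),1/2]$.

Let $b_s(x_2)$ be $1$ if $H_2(x_2)=j$, and $2^{-s}$ otherwise, for $0\le s\le S=\lceil\log_2(1/\kappa)\rceil$. Each of these filters has coverage at least $0.9q$ under $Q$. Let $o_s$ be the odds of label $j$ after filtering. Then $o_0\le1$, $o_{s+1}\le2o_s$, and

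$$o_S\ge\frac{0.9q}{\kappa/\lambda+\kappa}\ge\frac\lambda{200k}.$$

So some $o_s$ lies in $[\lambda/(200k),1]$. By (1), the corresponding filtered source $Q'$ has dependence at least $\lambda/(400k)$, which exceeds $c\lambda^2/k$ for small $c$.

Guess $j$ and $s$ uniformly, and put $b=b_s$. If the weak learner reads $m$ examples and the guess is right, $O(mk/\kappa)$ draws from $Q$ supply them with probability at least $1/2$. If there are too few, return constant rules. Otherwise let $f,g$ be the weak learner's output, and let $\bar g=E_{Q'}g$. Since $E_Q[b(g-\bar g)]=0$,

$$\mathrm{Cov}_Q(f,bg)-\bar g\,\mathrm{Cov}_Q(f,b)=E_Q[b]\;\mathrm{Cov}_{Q'}(f,g).$$

Return $(f,bg)$ or $(f,b)$ at random. This procedure is a $(\kappa/40,\gamma')$-weak learner for all the sources $P|A$, with $\gamma'=\Omega(\gamma\kappa/(k^2S))$.

Apply Theorem 2 to it with $\eta=\kappa/(640J)$. Except with probability $1/(16J)$, the partition satisfies $\sum_AP(A)\,\mathrm{dep}(P|A)\le\kappa/20$. Let $H_1$ label each cell with the most frequent value of $H_2$ on a fresh sample from that cell.

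Write $\iota_A=1-\max_iP(y=i\mid A)$, so that $\iota_A\le\mathrm{dep}(P|A)$. If $\iota_A\le1/4$, then on $A$ the rule $H_2$ outputs the majority label with probability at least $0.675$. So, except with probability $1/(16J)$, a polynomial sample correctly labels all such cells of mass at least $\kappa/(4W)$. The error of $H_1$ is then at most $4\sum_AP(A)\iota_A+\kappa/4<\kappa/2$.

The new rule is a branching program over weak rules and does not call $H_2$, so rule sizes do not compound. The total failure probability is at most $1/8+J/(8J)=1/4$. ∎

The rules produced here have conditional disagreement rates $P(H_1\ne i\mid H_2=i)=O(\epsilon/\lambda)$. They are therefore rules whose accuracy the bound of Dasgupta, Littman and McAllester can certify.

## 5 Bounding Coverage

For fixed $k$ and $\eta$, Theorem 2 uses filters of coverage at least $\gamma^{k-1}$, up to logarithmic factors. Drawing one example through a filter of coverage $\tau$ takes $1/\tau$ trials on average. We now show that boosters of this kind cannot avoid the exponent $k-1$.

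An *$(\epsilon,\gamma)$-oracle* is given a filter and returns a pair of rules. Their covariance must have modulus at least $\gamma$ whenever the filtered source has dependence at least $\epsilon$. A *filtering booster* queries the oracle adaptively. On each view, its filters and its final rule must be functions of the rules previously returned on that view. Its computation is otherwise unrestricted. The booster of Section 3 has this form.

**Theorem 8** *For every $k\ge2$ there is a realizable co-training source with uniform labels for which the following holds. For all $0<\gamma\le\epsilon$, there is an $(\epsilon,\gamma)$-oracle against which every filtering booster either queries a filter of coverage less than $(5000k^3\gamma)^{k-1}$, or outputs rules of error at least $1/4$.*

*Proof.* Let $d=k-1$, and let $w_1,\ldots,w_k$ be the unit vertices of a regular simplex centered at the origin of $\mathbb R^d$. Given $y$, draw $z_1$ and $z_2$ independently from the cube $[-d^{-1/2},d^{-1/2}]^d$, each with density $1+w_y\cdot z/2$ relative to the uniform distribution. The views are $x_j=(z_j,y)$. A rule that reads only $z_j$ is correct with probability at most $3/(2k)\le3/4$, under any permutation.

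We claim that for any filter $a(z_1),b(z_2)$ of coverage $\tau$, there are $\pm1$-valued rules $f(z_1),g(z_2)$ whose covariance has modulus at least $\tau^{1/d}/(5000k^3)$.

The theorem follows from the claim. When the filter reads only $z_1,z_2$ and has coverage at least the stated threshold, the oracle returns these rules. Otherwise it returns $f=g=\chi(y)$ for the best sign function $\chi$. This is valid because, by (1), a random $\chi$ has expected variance equal to the dependence. By induction, a booster that stays above the threshold only ever obtains functions of $z_1$ and $z_2$.

To prove the claim, note that $(z_1,z_2)$ has density $1+c\,z_1\cdot z_2$ with $c=1/(4d)$. Let $s_1,s_2$ be the uniform averages of $a,b$. Let $\nu_1,\nu_2$ be the uniform distributions reweighted by $a/s_1$ and $b/s_2$, and let $m_1,m_2$ be their means. Put $Z=1+c\,m_1\cdot m_2\in[3/4,5/4]$. Then $\tau=s_1s_2Z$, and the filtered pair has density $(1+c\,z_1\cdot z_2)/Z$ relative to $\nu_1\times\nu_2$.

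Define $\phi_f=E_{\nu_1}[f(z)(z-m_1)]$ and $\psi_g=E_{\nu_2}[g(z)(z-m_2)]$. Centering $f$ and $g$ under $\nu_1$ and $\nu_2$ and expanding gives

$$\mathrm{Cov}(f,g)=\frac cZ\,\phi_f^\top\Big(I-\frac cZ\,m_2m_1^\top\Big)\psi_g.\tag{4}$$

The matrix in parentheses has determinant $1/Z$.

The vectors $\phi_f$ span $\mathbb R^d$, since $\nu_1$ has a density. Choose $f_1,\ldots,f_d$ so that the matrix $\Phi$ with columns $\phi_{f_i}$ has at least half the supremal value of $|\det\Phi|$. Let $\ell_i$ be the coordinate functionals of this basis. Cramer's rule gives $|\ell_i(\phi_f)|\le2$ for every $f$. Taking $f=\mathrm{sign}\,\ell_i(z-m_1)$ gives $E_{\nu_1}|\ell_i(z-m_1)|\le2$.

By Markov's inequality, the set $\{z:\sum_i|\ell_i(z-m_1)|\le4d\}$ has $\nu_1$-mass at least $1/2$. Its volume is $(8d)^d|\det\Phi|/d!\le(8e)^d|\det\Phi|$. The Lebesgue density of $\nu_1$ is at most $(\sqrt d/2)^d/s_1$. Hence

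$$|\det\Phi|\ge\frac{s_1}2\,(4e\sqrt d)^{-d}.$$

Choose $g_1,\ldots,g_d$ in the same way. By (4), the determinant of the matrix with entries $\mathrm{Cov}(f_i,g_j)$ has modulus at least

$$\Big(\frac cZ\Big)^d\frac{s_1s_2}{4Z}\,(16e^2d)^{-d}\ \ge\ \frac\tau7\,(592d^2)^{-d}.$$

By Hadamard's inequality, some entry has modulus at least $\tau^{1/d}/(4144\,d^{5/2})$. This proves the claim. ∎

## 6 Decision Lists without Seeds

To apply Theorem 1, one need only find some trace of dependence. We do this for the class used by Yarowsky (1995) and by Dasgupta, Littman and McAllester.

Suppose each view has $n$ known Boolean features, one of which is always true. A decision list is a sequence of feature-label pairs that ends with the constant feature. It outputs the label attached to the first true feature.

**Corollary 9** *Consider co-training sources in which a decision list on each view computes $y$. From unlabeled data alone, one can find rules of expected error at most $\epsilon$ in time $(nk/\epsilon)^{O(k)}$.*

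*Proof.* The family is closed under filtering, so by Lemma 6 it suffices to give a weak learner. Let $\mathrm{dep}(Q)\ge\epsilon$.

In each view, start with $R$ equal to the whole space. While some remaining feature $p$ has estimated mass $\widehat Q(R\wedge p)<1/(4n)$, discard $p$ and replace $R$ by $R\wedge\neg p$. Use a fresh sample of polynomial size on each pass, so that with probability at least $1/2$ all estimates in both views are within $1/(8n)$.

In that event $R$ loses mass at most $3/8$, so the constant feature survives. Let $p$ be the first surviving feature in the target list. The event $R\wedge p$ determines the label and has probability at least $1/(8n)$. Guessing one feature in each view finds two such events $B_1,B_2$ with probability at least $1/n^2$.

If $B_1$ and $B_2$ imply different labels, their indicators have covariance $-Q(B_1)Q(B_2)$. If both imply label $i$, the covariance is $Q(B_1)Q(B_2)(1/\pi_i-1)$, and $1/\pi_i-1\ge\epsilon/2$ by (1). The $\pm1$ versions of the indicators therefore give an $(\epsilon,\epsilon/(64n^4))$-weak learner. ∎

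The output rules are built from branching programs and need not be decision lists. A decision tree with $s$ leaves is a decision list over conjunctions of at most $\log_2s$ literals (Blum, 1992). So for fixed $k$, decision trees can be co-trained in quasi-polynomial time.

Two further examples need only the covariances of single coordinates. Let the views lie in $\{\pm1\}^n$, and let $z_j=w_j\cdot x_j$ be unknown linear scores.

First suppose that $\|w_j\|_1\le1$ and the labels are ordered. In both views, suppose an example with a higher label always scores at least $\rho$ more than one with a lower label. Comparing two independent examples gives $\mathrm{Cov}(z_1,z_2)\ge\rho^2\,\mathrm{dep}(P)/2$. So a random pair of coordinates is a weak learner with $\gamma=\rho^2\epsilon/(2n^2)$.

For a noisy example, let $y\in\{0,1\}$ and $\|w_j\|_1\le B$. Suppose each posterior $p_j=P(y=1\mid x_j)$ is a logistic function of $z_j$ plus an intercept. Filtering changes only the intercepts. The logistic function is increasing and $\frac14$-Lipschitz, so

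$$\mathrm{Cov}(z_j,y)\ge4\,\mathrm{Var}(p_j)\ge4\,\mathrm{dep}(P)^2.$$

The second step uses $\mathrm{dep}(P)\le E|p_j-Ey|$, which follows from the formula for $K$. Hence

$$\mathrm{Cov}(z_1,z_2)=\frac{\mathrm{Cov}(z_1,y)\,\mathrm{Cov}(z_2,y)}{\mathrm{Var}(y)}\ge64\,\mathrm{dep}(P)^4.$$

A random pair of coordinates is again a weak learner, and $K$ can be learned in time $\mathrm{poly}(n,B,1/\epsilon)$.

## 7 Future Directions

Our reduction is polynomial only for a fixed number of labels. Theorem 8 shows that filtering boosters cannot remove this restriction, but it does not rule out other reductions. Theorem 2 tolerates conditional mutual information of roughly $(\eta\gamma)^2/k$, while the equivalence in Theorem 1 is proved only under exact conditional independence. It would be useful to know which decision problem captures co-training when the views are strongly dependent. Finally, the equivalence simplifies the study of particular classes. To co-train three-class linear classifiers in polynomial time under every conditionally independent distribution, for example, it is necessary and sufficient to detect that their two views are dependent. We do not know whether that can be done.

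**Literature cited**

Anandkumar, A., Hsu, D. & Kakade, S. (2012) A method of moments for mixture models and hidden Markov models. *COLT*.

Balcan, M.-F. & Blum, A. (2010) A discriminative model for semi-supervised learning. *J. ACM*, 57(3).

Balcan, M.-F., Blum, A. & Yang, K. (2004) Co-training and expansion: towards bridging theory and practice. *NIPS*.

Blum, A. (1992) Rank-r decision trees are a subclass of r-decision lists. *Inform. Process. Lett.*, 42.

Blum, A. & Mansour, Y. (2017) Efficient co-training of linear separators under weak dependence. *COLT*.

Blum, A. & Mitchell, T. (1998) Combining labeled and unlabeled data with co-training. *COLT*.

Collins, M. & Singer, Y. (1999) Unsupervised models for named entity classification. *EMNLP*.

Dasgupta, S., Littman, M. & McAllester, D. (2001) PAC generalization bounds for co-training. *NIPS*.

Hébert-Johnson, Ú., Kim, M., Reingold, O. & Rothblum, G. (2018) Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.

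Kalai, A. (2004) Learning monotonic linear functions. *COLT*.

Kalai, A. & Servedio, R. (2005) Boosting in the presence of noise. *J. Comput. System Sci.*, 71.

Kothari, P. & Livni, R. (2018) Improper learning by refuting. *ITCS*.

Mansour, Y. & McAllester, D. (2002) Boosting using branching programs. *J. Comput. System Sci.*, 64.

Modi, A., Chen, J., Krishnamurthy, A., Jiang, N. & Agarwal, A. (2021) Model-free representation learning and exploration in low-rank MDPs. arXiv:2102.07035.

Nemhauser, G., Wolsey, L. & Fisher, M. (1978) An analysis of approximations for maximizing submodular set functions I. *Math. Programming*, 14.

Schapire, R. (1990) The strength of weak learnability. *Machine Learning*, 5.

Tosh, C., Krishnamurthy, A. & Hsu, D. (2021) Contrastive learning, multi-view redundancy, and linear models. *ALT*.

Vadhan, S. (2017) On learning vs. refutation. *COLT*.

Yarowsky, D. (1995) Unsupervised word sense disambiguation rivaling supervised methods. *ACL*.
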